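# Power Allocation Games in Interference Relay Channels: A Short Proof of the Belmega–Djeumou–Lasaulce Existence Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two interfering links that share a relay, each source dividing its power among several bands to maximize its own rate. Belmega, Djeumou, and Lasaulce showed that this game has a pure Nash equilibrium in three settings: decode-and-forward under a sign condition on the channel gains; bi-level estimate-and-forward for arbitrary gains; and amplify-and-forward with negligible direct links, negligible relay links, or constant amplification. We give a short proof of these results. The difficult case, estimate-and-forward, was originally settled by a long second-derivative computation. We replace that computation with one identity, which writes the signal-to-interference-plus-noise ratio as a linear function of the source's power plus a nonnegative multiple of a concave fraction.

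## I. Introduction

A relay placed between two interfering links can help both of them. The resulting model is the interference relay channel (IRC) of [3]. When several bands are available and the sources act selfishly, power allocation (PA) becomes a non-cooperative game, and the first question is whether it has a pure Nash equilibrium (NE).

The main result of Belmega, Djeumou, and Lasaulce [1, Theorems 4.2–4.4] gives a positive answer for three protocols:

- decode-and-forward (DF), if the useful source and relay signals add constructively;
- estimate-and-forward (EF) with bi-level compression, for all channel gains;
- amplify-and-forward (AF), if the direct links are negligible, the relay links are negligible, or the amplification gain is constant.

Their method is to show that each utility is concave in its owner's strategy and to apply Rosen's theorem [4]. The difficulty lies in the EF case, where the compression noise depends on the power being optimized. In [1, Appendix C], the rate is differentiated twice with the help of eight auxiliary expressions. The sign is then obtained by factoring one large polynomial and expanding another into fourteen terms.

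In this paper, we keep Rosen's theorem and the short DF argument of [1], and we remove this computation. The compression noise is affine in the source's power $x$, because its quadratic terms cancel. Once the direct link is split off, the rest of the signal-to-interference-plus-noise ratio (SINR) is therefore a nonnegative multiple of $x/(\gamma+\delta x)$, with $\gamma>0$ and $\delta\ge 0$. The same fraction handles AF. No differentiation is needed for the three theorems. In [1], negligible AF links are deleted from the rate, so we also show that they may be kept if they are sufficiently small and the dominant useful link is nonzero.

The work closest to our argument appears to be [5]. For a single real Gaussian relay channel with correlated noises, [5, Proposition 5] writes the SINR of the Cover–El Gamal compression scheme [7] as a direct term plus a relayed term, with affine compression noise (see also [6]). Concavity in the source–relay power split is also established there. This type of decomposition is thus known, and our contribution is to derive one for the game of [1]. The EF utility of [1] differs from the rate of [5] by a correlation term, and we use no result of [5]. The earlier preprint [2] announced the DF and AF results without conditions on the gains. We prove the statements of the later paper [1].

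Sec. II presents the model and Sec. III recalls the rates. Sec. IV proves the three existence theorems, numbered as in [1], and Sec. V concludes. The complementary results of [1] on achievability, amplification gain optimization, the number of equilibria, and time-sharing are not treated.

## II. System Model

Two sources $\mathcal S_1,\mathcal S_2$ communicate with destinations $\mathcal D_1,\mathcal D_2$ over $Q$ disjoint bands, with the help of a full-duplex relay. Source $\mathcal S_i$ has total power $P_i$ and spends the fraction $\theta_i^{(q)}$ of it in band $q$. With $j$ denoting the user other than $i$, the received signals in that band are

$$
\begin{aligned}
Y_i^{(q)}&=h_{ii}^{(q)}X_i^{(q)}+h_{ji}^{(q)}X_j^{(q)}+h_{ri}^{(q)}X_r^{(q)}+Z_i^{(q)},\qquad i\in\{1,2\},\\
Y_r^{(q)}&=h_{1r}^{(q)}X_1^{(q)}+h_{2r}^{(q)}X_2^{(q)}+Z_r^{(q)}.
\end{aligned}
$$

The gains are fixed complex numbers. The noises are independent and Gaussian, with variances $N_1^{(q)},N_2^{(q)},N_r^{(q)}>0$. The relay power $P_r^{(q)}\ge 0$ is fixed. For DF and EF, the relay devotes a fixed fraction $\nu_i^{(q)}\in[0,1]$ of it to user $i$.

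**Notational conventions**

We write $C(t)=\log_2(1+t)$, $\bar\tau=1-\tau$, and $z^*$ for the conjugate of $z$. When a user $i$ and a band $q$ are fixed, we drop the superscript $(q)$ and set

$$x=\theta_i^{(q)}P_i,\qquad y=\theta_j^{(q)}P_j .$$

## III. Transmission Rates on a Single Band

For each protocol, the rate of user $i$ in band $q$ has the form $C(\eta_i^{(q)}(x,y))$. We recall the SINRs $\eta$ from [1]. They serve here only to define the games.

### A. Rates for the DF protocol

For fixed cooperation degrees $\tau_1,\tau_2\in[0,1]$, the SINR in [1, (13)–(14)] is

$$
\eta^{\rm DF}=\min\left\{\frac{|h_{ir}|^2\bar\tau_i x}{|h_{jr}|^2\bar\tau_j y+N_r},\;
\frac{|h_{ii}|^2x+|h_{ri}|^2\nu_iP_r+2\,\mathrm{Re}(h_{ii}h_{ri}^*)\sqrt{\tau_i\nu_iP_r x}}
{|h_{ji}|^2y+|h_{ri}|^2\nu_jP_r+2\,\mathrm{Re}(h_{ji}h_{ri}^*)\sqrt{\tau_j\nu_jP_r y}+N_i}\right\}. \tag{1}
$$

### B. Rates for the EF protocol

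Let $G=|h_{ri}|^2\nu_iP_r$ and $M=|h_{ri}|^2\nu_jP_r+N_i$, and put

$$U=|h_{ji}|^2y+M,\qquad V=|h_{jr}|^2y+N_r,\qquad c=h_{ji}h_{jr}^*\,y .$$

Here $U$ and $V$ are the interference-plus-noise powers at $\mathcal D_i$ and at the relay, and $c$ is the corresponding covariance. None of these quantities depends on $x$. The SINR in [1, (17)] is

$$
\eta^{\rm EF}=\frac{\big[(V+W)|h_{ii}|^2+U|h_{ir}|^2\big]\,x}{(N_r+W)U+|h_{jr}|^2yM}, \tag{2}
$$

where $W$ is the compression noise $N_{wz,i}$ of [1, (18)]:

$$
W=\frac{(|h_{ii}|^2x+U)(|h_{ir}|^2x+V)-|h_{ii}h_{ir}^*x+c|^2}{G}. \tag{3}
$$

If $G=0$, the relay conveys nothing to $\mathcal D_i$, and (2) is understood as its limit $|h_{ii}|^2x/U$ for $W\to\infty$.

### C. Rates for the AF protocol

The relay sends $X_r=a_rY_r$ without delay, and the SINR in [1, (20)] is

$$
\eta^{\rm AF}=\frac{|a_rh_{ir}h_{ri}+h_{ii}|^2\,x}{|a_rh_{jr}h_{ri}+h_{ji}|^2y+a_r^2|h_{ri}|^2N_r+N_i}. \tag{4}
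$$

The gain $a_r\ge 0$ is either a constant or the full-power gain

$$
a_r=\sqrt{\frac{P_r}{|h_{ir}|^2x+V}}. \tag{5}
$$

We write (5) as in [2]. The formula printed in [1] omits the power fractions and, read literally, is a constant gain. Both versions are covered below.

## IV. Multi-band Power Allocation Games and Existence of Nash Equilibria

The players are the two sources. The strategy set and utility of player $i$ are

$$
\mathcal A_i=\Big\{\underline\theta_i\in[0,1]^Q:\sum_{q=1}^Q\theta_i^{(q)}\le1\Big\},\qquad
u_i(\underline\theta_i,\underline\theta_j)=\sum_{q=1}^Q C\Big(\eta_i^{(q)}\big(\theta_i^{(q)}P_i,\theta_j^{(q)}P_j\big)\Big).
$$

The three SINRs define the games $\mathcal G^{\rm DF}$, $\mathcal G^{\rm EF}$, and $\mathcal G^{\rm AF}$.

*Definition 4.1:* [Nash equilibrium] *A pair $(\underline\theta_1,\underline\theta_2)\in\mathcal A_1\times\mathcal A_2$ is a pure NE if, for each $i$, the strategy $\underline\theta_i$ maximizes $u_i(\cdot,\underline\theta_j)$ over $\mathcal A_i$.*

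Our only external tool is the one used in [1], namely [4, Theorem 1]. Consider a game with finitely many players, whose strategy sets are nonempty compact convex subsets of Euclidean spaces. If every utility is jointly continuous and is concave in its owner's strategy, then the game has a pure NE.

The sets $\mathcal A_i$ meet these requirements, and $C$ is continuous, increasing, and concave on $[0,\infty)$. Hence a pure NE exists as soon as, for every user and band,

$$
\eta(x,y)\ \text{is nonnegative, jointly continuous, and concave in }x\qquad(x,y\ge0). \tag{6}
$$

We will also use the following fact:

$$
x\mapsto\frac{x}{\gamma+\delta x}\ \text{ is concave on }[0,\infty)\text{ whenever }\gamma>0,\ \delta\ge0. \tag{7}
$$

Indeed, this function is linear if $\delta=0$, and equals $\frac1\delta\big(1-\frac{\gamma}{\gamma+\delta x}\big)$ otherwise.

### A. Equilibrium existence for the DF protocol

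*Theorem 4.2:* [DF protocol] *If $\mathrm{Re}(h_{ii}^{(q)}h_{ri}^{(q)*})\ge0$ for all $i$ and $q$, then $\mathcal G^{\rm DF}$ has a pure NE.*

*Proof:* We argue as in [1]. Both denominators in (1) are continuous and independent of $x$. They are positive, the second being

$$\big|h_{ji}\sqrt{\tau_jy}+h_{ri}\sqrt{\nu_jP_r}\big|^2+\bar\tau_j|h_{ji}|^2y+N_i .$$

Both numerators are nonnegative combinations of $1$, $\sqrt x$, and $x$. Thus both fractions satisfy (6), and so does their minimum. ∎

### B. Equilibrium existence for the EF protocol

*Theorem 4.3:* [Bi-level compression EF protocol] *For all channel gains, $\mathcal G^{\rm EF}$ has a pure NE.*

*Proof:* Put

$$D=UV-|c|^2=N_rU+|h_{jr}|^2yM>0,$$

and suppose first that $G>0$. The terms in $x^2$ cancel in (3), leaving $W=(D+Ex)/G$, where

$$
E=|h_{ii}|^2V+|h_{ir}|^2U-2\,\mathrm{Re}(h_{ii}h_{ir}^*c^*)\ \ge\ \big(|h_{ii}|\sqrt V-|h_{ir}|\sqrt U\big)^2\ \ge\ 0
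$$

because $|c|\le\sqrt{UV}$. The denominator of (2) is $D+UW$. In its numerator, substitute $V+W=\big((D+UW)+|c|^2\big)/U$. With $B=U|h_{ir}|^2+|h_{ii}c|^2/U\ge0$, this gives

$$
\eta^{\rm EF}=\frac{|h_{ii}|^2}{U}\,x+\frac{Bx}{D+UW}
=\frac{|h_{ii}|^2}{U}\,x+BG\,\frac{x}{(G+U)D+UE\,x}. \tag{8}
$$

The last expression is also correct for $G=0$. Its coefficients are nonnegative, independent of $x$, and continuous in $y$, and $(G+U)D>0$. Hence (6) follows from (7). ∎

We add two comments, which the proof does not need. First, (8) explains the polynomials of [1, Appendix C]. For $i=1$, the product in [1, (31)] is $2P_1^2\,G\,(UB)\,(G+U)\,D\,E$, and the fourteen terms in [1, (32)] add up to $-[(G+U)D+UEx]$.

Second, the correlated-noise rate of [5] corresponds to adding $-2\,\mathrm{Re}(h_{ii}h_{ir}^*c^*)$ inside the bracket in (2). This only changes $B$ into $|Uh_{ir}-c^*h_{ii}|^2/U\ge0$. Theorem 4.3 therefore holds for that utility too.

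### C. Equilibrium existence for the AF protocol

The first two hypotheses of [1, Theorem 4.4] are written with the symbol $\gg$, and the proof there deletes the negligible links from the rate. We state the theorem with this meaning made explicit.

*Theorem 4.4:* [AF protocol] *The game $\mathcal G^{\rm AF}$ has a pure NE if, for each user and band, one of the following holds:*

*i) the direct links are neglected, that is, $h_{ii}$ and $h_{ji}$ are replaced by $0$ in (4);*

*ii) the relay links are neglected, that is, the terms containing $a_r$ are deleted from (4);*

*iii) the gain $a_r$ is constant.*

*Proof:* In all cases, $\eta^{\rm AF}$ is nonnegative and continuous, since its denominator is at least $N_i$. In cases ii) and iii), it is linear in $x$. In case i), we may therefore assume that $a_r$ is given by (5). Multiplying the numerator and denominator by $|h_{ir}|^2x+V$ yields

$$
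\eta^{\rm AF}=P_r|h_{ir}h_{ri}|^2\,\frac{x}{(P_r|h_{ri}|^2+N_i)V+N_i|h_{ir}|^2x}, \tag{9}
$$

which is concave by (7). Thus (6) holds. ∎

This completes the proof of the three theorems of [1]. One may also wish to read "negligible" as "small, but still present in the rate". The following complement, proved in the Appendix, covers that reading.

*Proposition 4.5:* [AF protocol with weak links] *Fix $P_1$, $P_2$, and the noise variances, and use the exact SINR (4) with the gain (5). Let $p$ denote the vector of all channel gains and relay powers. Suppose that at $p=p_0$, for each user and band, either*

*a) $h_{ii}=h_{ji}=0$ and $P_rh_{ir}h_{ri}\ne0$, or*

*b) $P_rh_{ir}h_{ri}=0$ and $h_{ii}\neq0$.*

*Then $\mathcal G^{\rm AF}$ has a pure NE for every $p$ in some neighborhood of $p_0$.*

## V. Conclusion

Under the hypotheses of [1], the existence of a pure NE for DF, EF, and AF follows from Rosen's theorem and the concavity of $\sqrt x$ and $x/(\gamma+\delta x)$. For EF, identity (8) replaces the whole second-derivative analysis and shows why concavity holds: the direct contribution to the SINR is linear in the source's power, while the relayed contribution is divided by an affine, nondecreasing function of that power. The argument does not address uniqueness, DF without the sign condition, or full-power AF with direct and relayed paths of comparable strength.

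## Appendix

### Proof of Proposition 4.5 (AF protocol with weak links)

Fix a user and a band, and let primes denote derivatives with respect to $x$. At $p_0$ we have $\eta'>0$ and $\eta''\le0$. In case a), this follows from (9). In case b), either $a_rh_{ri}=0$, or $h_{ir}=0$ and $a_r$ does not depend on $x$. Either way, (4) is linear in $x$, with positive slope since $h_{ii}\ne0$. Consequently, at $p_0$,

$$
\big(\ln(1+\eta)\big)''=\frac{\eta''}{1+\eta}-\frac{(\eta')^2}{(1+\eta)^2}<0
\qquad\text{on }[0,P_i]\times[0,P_j].
$$

Since $N_i,N_r>0$, the function $\eta$ is smooth in $x$, $y$, $\sqrt{P_r}$, and the real and imaginary parts of the gains. The left-hand side is therefore jointly continuous in $(x,y,p)$. By compactness, it remains negative on the whole rectangle for all $p$ in a neighborhood of $p_0$.

On the intersection of these $2Q$ neighborhoods, each $u_i$ is jointly continuous and is concave in $\underline\theta_i$. Rosen's theorem then gives a pure NE. ∎
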